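# The delay-optimal switching curve for heterogeneous load balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a dispatcher that routes Poisson arrivals to two exponential servers with rates $\mu_1<\mu_2$. Hajek showed in 1984 that the mean delay is minimized by a monotone switching curve, but the shape of this curve has remained unknown. We locate it to within a bounded distance, at every stable load. With $x$ customers at the slow server, the threshold for the fast queue is
$$rx-\kappa\ln(x+1)+O(1),$$
with explicit $r$ and $\kappa$. The slope $r$ balances two large deviation rates. It depends on the arrival rate, and it can differ from the Shortest-Expected-Delay (SED) slope $\mu_2/\mu_1$ by an arbitrarily large factor in either direction. The coefficient $\kappa$ vanishes below a critical arrival rate in $(\mu_1,2\mu_1)$ and is positive from that rate on, so that no linear routing rule is then optimal. It follows that SED is never optimal for unequal servers, and that every algorithm that learns SED has an excess delay that grows linearly in time.

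## 1 Introduction

Service systems often combine servers of different speeds, each with its own queue. A dispatcher that sees the queue lengths must then decide when a short queue at a slow server is preferable to a long queue at a fast one. This paper studies the smallest such system, with two exponential servers and the mean delay as objective.

**The optimal policy.** For identical servers it is optimal to join the shortest queue [16]. For unequal servers, Hajek [6] proved that the optimal decisions are separated by a monotone curve, and Xu and Chen [17] showed that this curve has no finite asymptote. To our knowledge, its growth rate has not been determined.

The usual substitute is the SED policy, whose decision boundary is a line of slope $r^*=\mu_2/\mu_1$. Van Kempen, Sanders, Sloothaak and Wolf [10] recently showed that SED can be learned with finite regret when the service rates are rational and unknown. They take SED as their target because the optimal policy is not available. They also observe that any error in the slope changes the decision on an infinite wedge of states. This raises the question of which slope is the right one, and whether the boundary should be a line at all.

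**Main objective and challenges.** Our goal is to find the optimal curve up to a bounded error. The standard scaling limits do not identify it. In the fluid model, every rule that keeps both servers busy until the system drains has the same cost. In heavy traffic, SED already performs like a single pooled server to leading order [4]. The curve is decided by effects that are exponentially small in the queue lengths, and a bounded error requires their polynomial prefactors as well.

**Two competing risks.** A routing decision is costly when the server that was not chosen later runs out of work first. On each side of the curve, the dispatcher guards against this by sending all arrivals to one server. The remaining risk is that this server empties first regardless. We show that the optimal curve lies where the two risks balance. Matching their exponential rates gives the slope, and matching their prefactors gives a logarithmic correction.

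### 1.1 Contributions

Theorem 3 determines the optimal decision in every state outside a strip of bounded width. It holds for all $\mu_1<\mu_2$ and all stable arrival rates. It also exhibits a phase transition: below a critical arrival rate the curve stays within bounded distance of a line, and from that rate on it does not.

Corollary 4 shows that SED is suboptimal at every load. The same holds for any policy that converges to SED, including the learning algorithm of [10].

The proof writes the difference between the costs of the two decisions as the solution of a two-phase free boundary problem on the lattice. We control that problem by joining explicit sub- and supersolutions along the predicted curve.

### 1.2 Outline

Section 2 gives the model and Section 3 the results. Section 4 derives the free boundary problem, which Section 5 uses to prove the main theorem. Sections 6 and 7 contain related work and examples, and Section 8 concludes. The longer computations are in Appendix A.

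## 2 System description

### 2.1 Load balancing between two queues

Customers arrive as a Poisson process of rate $\lambda>0$. Each one is sent at once, and irrevocably, to one of two servers with unlimited waiting room. Service times at server $i$ are independent and exponential with rate $\mu_i>0$. We assume throughout that
$$\lambda<\mu_1+\mu_2. \tag{1}$$

A state is a pair $q=(x,y)\in\mathcal S:=\mathbb N_{\ge0}^2$, where $x$ and $y$ count the customers at servers 1 and 2. We write $|q|=x+y$ and let $e_1,e_2$ be the unit vectors. For a real number $v$ we put $v^\pm=\max(\pm v,0)$, and we apply this to vectors coordinatewise. The queue length process $Q(s)$ starts empty.

A *policy* is a predictable process $D(s)\in\{1,2\}$ that names the server to which an arrival at time $s$ would be sent. It may use the past and independent randomization, so learning algorithms are included. It is *stationary* if $D(s)$ is a function of $Q(s-)$. Define
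$$\mathrm{cost}(T)=\frac1T\,\mathbb E\int_0^T|Q(s)|\,ds,\qquad g=\inf_{\text{policies}}\ \limsup_{T\to\infty}\mathrm{cost}(T).$$
A policy that attains $g$ is *optimal*. By Little's law, this criterion is the mean delay multiplied by $\lambda$.

### 2.2 Routing using linear rules

Following [10], for $u>0$ the rule $\mathrm{SED}(u)$ chooses server 1 if $y+1>u(x+1)$ and server 2 if $y+1<u(x+1)$. In case of equality, either choice agrees with the rule. The SED policy is $\mathrm{SED}(r^*)$ with $r^*=\mu_2/\mu_1$.

## 3 The optimal switching curve

### 3.1 Slope definition

For $(a,b)\in\mathbb R^2$, let
$$\begin{aligned}
\Phi_1(a,b)&=\mu_1(e^a-1)+\mu_2(e^b-1)+\lambda(e^{-a}-1),\\
\Phi_2(a,b)&=\mu_1(e^a-1)+\mu_2(e^b-1)+\lambda(e^{-b}-1).
\end{aligned}$$
For $u>0$, let
$$\begin{aligned}
J_1(u)&=\max\{a+ub:\ \Phi_1(a,b)\le0,\ b\le0\},\\
J_2(u)&=\max\{a+ub:\ \Phi_2(a,b)\le0,\ a\le0\}.
\end{aligned}\tag{2}$$
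Informally, $e^{-xJ_i(u)}$ is the probability that queue $i$ empties first from the state $(x,ux)$, even though it receives all arrivals. The proofs do not rely on this interpretation.

Lemma 1 defines the slope. It does not assume an ordering of $\mu_1$ and $\mu_2$, and it is proved in Appendix A.1.

**Lemma 1.** *There is a unique $r>0$ with $J_1(r)=J_2(r)$. The common value $I$ is positive, and $J_2(u)-J_1(u)$ has the sign of $u-r$. At $u=r$, each problem in (2) has a unique maximizer $(a_i,b_i)$, and*
$$\Phi_i(a_i,b_i)=0,\qquad a_1>0\ge b_1,\qquad b_2>0\ge a_2 .$$
*Put $\chi_1=r(\lambda-\mu_1)-\mu_2$ and $\chi_2=\lambda-\mu_2-r\mu_1$. Then:*

1. *If $\chi_1<0$, then $b_1<0$. Otherwise $(a_1,b_1)=(\ln(\lambda/\mu_1),0)$.*
2. *If $\chi_2<0$, then $a_2<0$. Otherwise $(a_2,b_2)=(0,\ln(\lambda/\mu_2))$.*
3. *If $\chi_i\le0$, then $\nabla\Phi_i(a_i,b_i)$ is a positive multiple of $(1,r)$.*

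Proposition 2 says which of these cases occur when server 1 is the slow one. Its proof is in Appendix A.2.

**Proposition 2.** *Let $\mu_1<\mu_2$. As an equation in $\lambda\in(\mu_1,\mu_1+\mu_2)$,*
$$J_2\bigl(\mu_2/(\lambda-\mu_1)\bigr)=\ln(\lambda/\mu_1)$$
*has a unique solution $\lambda_c$, and $\lambda_c<2\mu_1$. For every $\lambda$ satisfying (1):*

1. *$\chi_2<0$, and $\chi_1$ has the sign of $\lambda-\lambda_c$.*
2. *If $\lambda\le\lambda_c$, then $r>r^*$.*
3. *If $\lambda\ge\lambda_c$, put $w(z)=\lambda+\mu_1+\mu_2-\mu_2z-\lambda/z$. Then*
$$r=\min\Bigl\{\frac{\ln(\lambda/w(z))}{\ln z}:\ z>1,\ 0<w(z)\le\mu_1\Bigr\},\tag{3}$$
*and the unique minimizer is $z=e^{b_2}$.*

### 3.2 Location of the curve

**Theorem 3.** *Let $\mu_1<\mu_2$ and assume (1). Define*
$$\kappa=\begin{cases}0&\text{if }\lambda<\lambda_c,\\[2pt] 3/(2b_2)&\text{if }\lambda=\lambda_c,\\[2pt] 5/(2b_2)&\text{if }\lambda>\lambda_c.\end{cases}\tag{4}$$
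*An optimal stationary policy exists. Moreover, there is a constant $C=C(\lambda,\mu_1,\mu_2)<\infty$ such that every optimal stationary policy, in every state $(x,y)$, routes*
$$\begin{aligned}
&\text{to server 1}\quad\text{if }\ y\ge rx-\kappa\ln(x+1)+C,\\
&\text{to server 2}\quad\text{if }\ y\le rx-\kappa\ln(x+1)-C.
\end{aligned}$$

**Corollary 4.** *Let $\mu_1<\mu_2$ and assume (1). Let $u>0$, and suppose that $u\ne r$ or $\lambda\ge\lambda_c$. This always holds for $u=r^*$. If the expected number of decisions of a policy in $[0,T]$ that disagree with $\mathrm{SED}(u)$ is $o(T)$, then*
$$\liminf_{T\to\infty}\mathrm{cost}(T)>g .$$

Both results are proved in Section 5. The argument has three steps.

- *Free boundary.* The cost difference $\Delta$ between the two decisions satisfies one linear inequality for each server (Lemma 6).
- *Barriers.* On each side of the predicted curve we construct a function that satisfies the matching inequality. Near the curve, the two functions have the same order of magnitude (Lemmas 10 and 11).
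- *Matching.* Moving the curve up by a large constant makes one function dominate the other where they overlap. A maximum principle then gives the sign of $\Delta$ above the curve. Exchanging the servers gives the sign below it.

### 3.3 Discussion

**The three regimes.** The following picture explains (4). Below $\lambda_c$, the most likely way for either queue to empty first is to follow the curve down to the origin. Staying on one side of the curve costs a ballot factor $x^{-3/2}$ in both cases, so the prefactors cancel.

Above $\lambda_c$, the slow queue is more likely to empty while order $x$ customers remain at the fast server. Its prefactor then becomes $x$, and the ratio $x^{5/2}$ bends the curve. At $\lambda_c$, its prefactor is of order one.

**Consequences for learning.** Under the assumptions of the main theorem of [10], the algorithm LASED has a finite expected number of disagreements with SED. For unequal servers, Corollary 4 then shows that its cumulative holding cost exceeds $gT$ by an amount linear in $T$. The optimal target also depends on the arrival rate: by Theorem 3, no stationary policy is optimal on both sides of $\lambda_c$.

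**Limitations.** We do not determine the decisions inside the strip, and we do not give a numerical value for $C$. Corollary 4 shows that the delay loss of SED is positive but does not estimate it, so it is consistent with the good numerical performance of SED [14].

**Restriction to two servers.** The proof uses that the decision is the sign of a single monotone function. It does not extend directly to three or more servers.

## 4 The action gap

In Sections 4 and 5 we rescale time so that $\lambda+\mu_1+\mu_2=1$. This changes neither $r$, $(a_i,b_i)$ and the signs of $\chi_i$, nor the optimal stationary policies. We do not order $\mu_1$ and $\mu_2$ until Section 5.4. The letters $c$ and $C$ denote positive finite constants that depend only on the rates and may change from line to line.

### 4.1 The optimality equation

Let $\mathcal Af(q)=\min_if(q+e_i)$. The monotonicity in Lemma 5 is due to Hajek [6]. Appendix A.3 gives a proof that includes the growth bounds we need.

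**Lemma 5.** *There are a constant $\bar g$ and a function $h:\mathcal S\to[0,\infty)$ with $h(0,0)=0$ and*
$$\bar g+h(q)=|q|+\sum_{j=1}^2\mu_jh\bigl((q-e_j)^+\bigr)+\lambda\,\mathcal Ah(q),\qquad q\in\mathcal S,\tag{5}$$
*such that:*

1. *$0\le h(q+e_i)-h(q)\le C(1+|q|)$ for $i=1,2$.*
2. *$h(x+1,0)-h(x,0)\ge x+1$ and $h(0,y+1)-h(0,y)\ge y+1$.*
3. *The function $\Delta(q):=h(q+e_1)-h(q+e_2)$ is nondecreasing in $x$ and nonincreasing in $y$.*

Fix any such pair $(\bar g,h)$. We call $\Delta$ the *action gap*. Server 1 is the unique minimizer in $\mathcal Ah(q)$ when $\Delta(q)<0$, and server 2 is when $\Delta(q)>0$.

### 4.2 A two-phase equation

Let $\partial\mathcal S$ consist of the points $(x,-1)$ and $(-1,y)$ with integers $x,y\ge0$, and let $\bar{\mathcal S}=\mathcal S\cup\partial\mathcal S$. Extend $\Delta$ by
$$\Delta(x,-1)=h(x+1,0)-h(x,0),\qquad \Delta(-1,y)=h(0,y)-h(0,y+1).$$
By Lemma 5,
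$$0\le\Delta(x,-1)\le C(x+1),\qquad \Delta(-1,y)\le-(y+1).\tag{6}$$
For $f:\bar{\mathcal S}\to\mathbb R$ and $q\in\mathcal S$, put
$$P_if(q)=\mu_1f(q-e_1)+\mu_2f(q-e_2)+\lambda f(q+e_i).$$
This is the transition operator of the random walk in which server $i$ receives all arrivals.

**Lemma 6.** *On $\mathcal S$ we have $\Delta\le P_1\Delta$ and $\Delta^+\le P_2(\Delta^+)$.*

*Proof.* Subtract (5) at $q+e_2$ from (5) at $q+e_1$. Both minima contain the term $h(q+e_1+e_2)$, so
$$\Delta(q)=\mu_1\Delta(q-e_1)+\mu_2\Delta(q-e_2)+\lambda\bigl(\Delta(q+e_2)^+-\Delta(q+e_1)^-\bigr).\tag{7}$$
The second inequality follows at once. For the first, Lemma 5 gives $\Delta(q+e_2)\le\Delta(q+e_1)$. Hence the last bracket in (7) is at most $\Delta(q+e_1)$. ∎

**Lemma 7 (Maximum principle).** *Let $f:\bar{\mathcal S}\to[0,\infty)$ vanish on $\partial\mathcal S$ and grow at most linearly. If $f\le\max(P_1f,P_2f)$ on $\mathcal S$, then $f=0$.*

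*Proof.* By (1), there is $z>1$ with $\beta:=(\mu_1+\mu_2)/z+\lambda z<1$. The number $m=\sup_{q\in\mathcal S}z^{-|q|}f(q)$ is finite. The hypothesis gives $m\le\beta m$, so $m=0$. ∎

## 5 Proof of the switching curve asymptotics

Define
$$\nu_i=\begin{cases}-3/2&\text{if }\chi_i<0,\\ 0&\text{if }\chi_i=0,\\ 1&\text{if }\chi_i>0,\end{cases}\qquad\qquad \kappa=\frac{\nu_1-\nu_2}{b_2-b_1}.\tag{8}$$
For $\mu_1<\mu_2$, this agrees with (4) by Lemma 1 and Proposition 2. The value of $\kappa$ is chosen so that
$$p:=\nu_1+\kappa b_1=\nu_2+\kappa b_2 .$$
The main step is the following bound, which holds for either ordering of the service rates.

**Proposition 8.** *There is $C<\infty$ such that $\Delta(x,y)<0$ for all $(x,y)\in\mathcal S$ with $y\ge rx-\kappa\ln(x+1)+C$.*

### 5.1 Tilted walks and diffusive profiles

Since $\Phi_i(a_i,b_i)=0$, we have
$$P_i\bigl(e^{-a_ix-b_iy}f\bigr)(x,y)=e^{-a_ix-b_iy}\,\mathbb E_if(x+X,y+Y).\tag{9}$$
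Under $\mathbb E_i$, the step $(X,Y)$ equals $-e_1$ with probability $\mu_1e^{a_i}$, equals $-e_2$ with probability $\mu_2e^{b_i}$, and equals $e_i$ otherwise. Its mean is $-\nabla\Phi_i(a_i,b_i)$. If $\chi_i\le0$, Lemma 1 therefore gives
$$\mathbb E_iX<0,\qquad \mathbb E_i(Y-rX)=0,\qquad \mathbb E_i(Y-rX)^2>0.\tag{10}$$

Lemma 9 supplies sub- and supersolutions for such walks near a logarithmic boundary. Its proof, in Appendix A.4, perturbs a self-similar solution of the heat equation.

**Lemma 9.** *Let $(X,Z)$ be a bounded random vector with $\mathbb EX<0$ and $\mathbb EZ=0<\mathbb EZ^2$. Let $k\in\mathbb R$, $L\ge1$ and $\nu\in\{-3/2,0\}$. Write*
$$\mathcal PF(t,\eta)=\mathbb E\,F\bigl(t+X,\ \eta+Z+k\ln(1+X/t)\bigr).$$
*There are functions $\overline F,\underline F$ and positive constants $c,C,t_1$, depending only on these data, such that the following hold for all $t\ge t_1$.*

- *(a) $\mathcal P\overline F\le\overline F$ and $\mathcal P\underline F\ge\underline F$ for $\eta\ge-L$.*
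- *(b) Each $F\in\{\overline F,\underline F\}$ vanishes at $\eta=0$ and satisfies $ct^\nu\le F(t,\eta)/\eta\le Ct^\nu$ for $0<|\eta|\le L$.*
- *(c) If $\nu=0$, then $\overline F\ge c\eta$ and $\underline F\le C\eta$ for $\eta\ge0$.*
- *(d) If $\nu=-3/2$, then $\overline F\ge ct^{-2}(1+\eta)^{-4}$ for $\eta\ge1$, and $\underline F\le C\,\mathbf 1\{\eta\le t^{3/4}\}$ for $\eta\ge0$.*

### 5.2 Constructing the barriers

Put $\ell=r+1$ and $L=2\ell+3$. For a large number $t_0$ and a shift $M\ge\ell+1$, define on $\bar{\mathcal S}$
$$t=x+t_0,\qquad \xi=rx-\kappa\ln(t/t_0)+M-y .$$
Thus $\xi>0$ below the shifted curve. We fix $t_0$ first, depending only on the rates. **No constant below depends on $M$.**

For $t_0$ large, one step from a point of $\mathcal S$ changes $\xi$ by at most $\ell$, and
$$|\kappa|\ln(t/t_0)\le rx/2\qquad\text{for }x\ge0.\tag{11}$$
Since $a_i+rb_i=I$, we also have
$$e^{-a_ix-b_i(y-M)}=e^{-Ix}\,(t/t_0)^{\kappa b_i}\,e^{b_i\xi}.\tag{12}$$

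We use two overlapping regions, their enlargements, and two bands:
$$\begin{aligned}
\mathcal R_1&=\{q\in\mathcal S:\xi\le1\},&\qquad \mathcal R_2&=\{q\in\mathcal S:\xi\ge-1\},\\
\bar{\mathcal R}_1&=\{q\in\bar{\mathcal S}:\xi\le1+\ell\},& \bar{\mathcal R}_2&=\{q\in\bar{\mathcal S}:\xi\ge-1-\ell\},\\
\mathcal B_+&=\{q\in\mathcal S:1\le\xi\le1+\ell\},& \mathcal B_-&=\{q\in\mathcal S:-1-\ell\le\xi\le-1\}.
\end{aligned}$$
One step from $\mathcal R_i$ ends in $\bar{\mathcal R}_i$. By (11), the set $\bar{\mathcal R}_1$ contains no point with $y=-1$.

**Lemma 10 (Barrier above the curve).** *If $t_0$ is large enough, then for every $M\ge\ell+1$ there is a function $V$ on $\bar{\mathcal R}_1$ such that*

- *(V1) $P_1V\ge V$ on $\mathcal R_1$;*
- *(V2) $V\le y+1$ on $\bar{\mathcal R}_1$;*
- *(V3) $V>0$ on $\mathcal B_-$, and $V\le-c\,e^{-Ix}t^p$ on $\mathcal B_+$.*

*Proof.* Put $\eta=-\xi$. A step $(X,Y)$ changes $\eta$ by $Z+\kappa\ln(1+X/t)$, where $Z=Y-rX$. We take $V$ to be a small multiple of
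$$V_0=e^{-a_1x-b_1(y-M)}G(t,\eta).$$
By (9) and (12), it suffices to choose $G$ such that

- (i) the expected change of $G$ in one step from $\mathcal R_1$ is nonnegative under $\mathbb E_1$;
- (ii) $V_0\le C(y+1)$ on $\bar{\mathcal R}_1$;
- (iii) $\operatorname{sign}(\eta)\,G\ge ct^{\nu_1}$ for $1\le|\eta|\le L$ and $t\ge t_0$.

*Case $\chi_1<0$.* By (10), we may take $G=\underline F$ from Lemma 9, with $k=\kappa$ and $\nu=-3/2$. Parts (a) and (b) give (i) and (iii). By (b) and (d), $G$ is bounded above, and it is nonpositive unless $0\le\eta\le t^{3/4}$. So (12) yields
$$V_0\le Ct^{\kappa b_1}\exp\bigl(-Ix+|b_1|t^{3/4}\bigr)\le C,$$
because $I>0$. This proves (ii).

*Case $\chi_1=0$.* Take $G=\underline F$ with $k=\kappa$ and $\nu=0$. Again (i) and (iii) hold. Now $(a_1,b_1)=(I,0)$, and $G\le C\eta^+$ by (b) and (c). Since $\eta\le y+Ct$, we obtain
$$V_0\le Ce^{-Ix}(y+t)\le C(y+1).$$

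*Case $\chi_1>0$.* Again $(a_1,b_1)=(I,0)$. Under $\mathbb E_1$, the means of $X$ and $Z$ are $\mu_1-\lambda<0$ and $\chi_1>0$. Put $d=\chi_1/(\lambda-\mu_1)$, and fix $\varepsilon>0$ so small that $\mathbb E_1e^{-\varepsilon Z}<1$. Let
$$G=\bigl[\eta-\kappa\ln(t/t_0)+d\,t\bigr]-d\,t\,e^{-\varepsilon\eta}.$$
The bracket equals $y-rx+d\,x$ plus a constant, so its expected change is zero. In expectation, one step multiplies $te^{-\varepsilon\eta}$ by
$$\mathbb E_1\bigl[(1+X/t)^{1-\varepsilon\kappa}e^{-\varepsilon Z}\bigr],$$
which is less than one for large $t$. This proves (i).

For $|\eta|\le L$ and $t\ge t_0$,
$$\bigl|G/t-d(1-e^{-\varepsilon\eta})\bigr|\le(L+|\kappa|)/t_0,$$
which gives (iii) for large $t_0$. Finally $G\le C(y+t)$, so (ii) follows as in the previous case. ∎

**Lemma 11 (Barrier below the curve).** *If $t_0$ is large enough, then for every $M\ge\ell+1$ there is a function $U$ on $\bar{\mathcal R}_2$ such that*

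- *(U1) $P_2U\le U$ on $\mathcal R_2$;*
- *(U2) $U>0$ on $\bar{\mathcal R}_2$, and $U(x,-1)\ge\Delta(x,-1)$ for $x\ge0$;*
- *(U3) $U\le CM^4e^{-b_2M}e^{-Ix}t^p$ on $\mathcal B_+$.*

*Proof.* This time put $\eta=\xi+\ell+2$. Then $\eta\ge1$ on $\bar{\mathcal R}_2$ and $\eta\le L$ on $\mathcal B_+$. Let
$$U_0=e^{-a_2x-b_2y}G(t,\eta).$$
If $\chi_2\le0$, take $G=\overline F$ from Lemma 9, with $Z=rX-Y$ under $\mathbb E_2$, $k=-\kappa$ and $\nu=\nu_2$. If $\chi_2>0$, take $G=t$, and note that $X\le0$ under $\mathbb E_2$.

In every case $U_0>0$ on $\bar{\mathcal R}_2$, and $P_2U_0\le U_0$ on $\mathcal R_2$ by (9). Also $G\le Ct^{\nu_2}$ on $\mathcal B_+$. Hence (12) gives $U_0\le Ce^{-b_2M}e^{-Ix}t^p$ on $\mathcal B_+$.

On the line $y=-1$, (11) gives $c(x+1)\le\eta\le CM(x+1)$. If $\chi_2<0$, then $a_2<0$, and (d) yields
$$U_0(x,-1)\ge c\,e^{|a_2|x}\,t^{-2}M^{-4}(x+1)^{-4}\ge cM^{-4}(x+1).$$
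If $\chi_2\ge0$, then $a_2=0$, and $U_0(x,-1)\ge c(x+1)$ by (c) or because $G=t$. By (6), the function $U=CM^4U_0$ with $C$ large has all three properties. ∎

### 5.3 Matching the barriers

*Proof of Proposition 8.* Since $b_2>0$, properties (V3) and (U3) allow us to fix $M$ so large that
$$V\le-U\qquad\text{on }\mathcal B_+.\tag{13}$$
Define $f=0$ on $\partial\mathcal S$ and
$$f=\max\bigl\{0,\ (\Delta+V)\mathbf 1_{\mathcal R_1},\ (\Delta^+-U)\mathbf 1_{\mathcal R_2}\bigr\}\qquad\text{on }\mathcal S.$$
This function grows at most linearly, by Lemma 5, (V2) and (U2). We claim that
$$\Delta+V\le f\ \text{ on }\bar{\mathcal R}_1,\qquad\qquad \Delta^+-U\le f\ \text{ on }\bar{\mathcal R}_2.\tag{14}$$

The first inequality holds on $\mathcal R_1$ by definition. The other points of $\bar{\mathcal R}_1$ are of two kinds.

- On $\mathcal B_+\subset\mathcal R_2$, (13) gives $\Delta+V\le\Delta^+-U\le f$.
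- If $x=-1$, then (6) and (V2) give $\Delta+V\le0$.

The second inequality holds on $\mathcal R_2$ by definition. The other points of $\bar{\mathcal R}_2$ are also of two kinds.

- On $\mathcal B_-\subset\mathcal R_1$, both $U$ and $V$ are positive, so $\Delta^+-U\le(\Delta+V)^+\le f$.
- On $\partial\mathcal S$, (6) and (U2) give $\Delta^+-U\le0$.

This proves (14). Combining it with Lemma 6, (V1) and (U1), we find
$$\begin{aligned}
\Delta+V&\le P_1(\Delta+V)\le P_1f&&\text{on }\mathcal R_1,\\
\Delta^+-U&\le P_2(\Delta^+-U)\le P_2f&&\text{on }\mathcal R_2.
\end{aligned}$$
Thus $f\le\max(P_1f,P_2f)$ on $\mathcal S$, and $f=0$ by Lemma 7.

In particular, $\Delta\le-V<0$ on $\mathcal B_-$. This band meets every column of $\mathcal S$, by (11) and because $\ell\ge1$. Since $\Delta$ is nonincreasing in $y$, it is negative wherever $\xi\le-1-\ell$. The difference $\ln(t/t_0)-\ln(x+1)$ is bounded for $x\ge0$, so the proposition follows. ∎

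### 5.4 From the action gap to policies

Now let $\mu_1<\mu_2$, so that $\kappa\ge0$. We apply Proposition 8 to the system with the two servers exchanged. The function $h(y,x)$ has the properties in Lemma 5 for that system, and its action gap is $-\Delta(y,x)$.

By (2), the exchanged system has slope $1/r$ and maximizers $(b_2,a_2)$ and $(b_1,a_1)$. Its values of $(\chi_1,\chi_2)$ are $(\chi_2/r,\chi_1/r)$. Because $a_1-a_2=r(b_2-b_1)$, its coefficient in (8) is $-\kappa/r$. Therefore
$$\Delta(x,y)>0\qquad\text{whenever }\ y+\kappa\ln(y+1)\le rx-C .$$
If $y\le rx$, then $\ln(y+1)\le\ln(x+1)+\ln(r+1)$. After enlarging $C$, we obtain
$$\begin{aligned}
\Delta(x,y)&<0\quad\text{if }\ y\ge rx-\kappa\ln(x+1)+C,\\
\Delta(x,y)&>0\quad\text{if }\ y\le rx-\kappa\ln(x+1)-C.
\end{aligned}\tag{15}$$

It remains to show that optimal policies follow the sign of $\Delta$. Call a pair $(q,i)$ *greedy* if $h(q+e_i)=\mathcal Ah(q)$. For any policy, let
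$$\pi_T(q,i)=\frac1T\int_0^T\mathbb P\bigl(Q(s-)=q,\ D(s)=i\bigr)\,ds.$$
Lemma 12 is proved in Appendix A.5.

**Lemma 12.** *We have $\bar g=g$, and every stationary policy that uses only greedy pairs is optimal. Suppose that a policy satisfies $\liminf_T\mathrm{cost}(T)\le g$. Then, along some sequence $T_n\to\infty$, $\pi_{T_n}$ converges to a probability distribution $\pi$ that is supported on greedy pairs and gives positive mass to every state.*

*Proof of Theorem 3.* Existence is part of Lemma 12. For an optimal stationary policy, the limit $\pi$ charges every state and only the pairs that this policy uses. Hence its decision is greedy in every state, and (15) completes the proof. ∎

*Proof of Corollary 4.* Proposition 2 shows that $u=r^*$ satisfies the hypothesis. Under that hypothesis, the difference between $u(x+1)-1$ and $rx-\kappa\ln(x+1)$ tends to $+\infty$ or to $-\infty$. By (15), there is thus a state $q$ whose unique greedy decision $i$ disagrees with $\mathrm{SED}(u)$.

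The expected number of disagreements in $[0,T]$ is at least $\lambda T\pi_T(q,i)$, so $\pi_T(q,i)\to0$. By Lemma 12, this is incompatible with $\liminf_T\mathrm{cost}(T)\le g$. ∎

## 6 Related work

**Structure of optimal routing.** The closest earlier results are Hajek's switching curve theorem [6] and the study of its asymptotes by Xu and Chen [17]. Koole [11] surveys the underlying monotonicity method. Theorem 3 adds the slope and the second-order term to these qualitative statements. For a recent account of the difficulty of optimal routing, see Hyytiä, Jacko and Righter [8].

**Linear rules and learning.** Foschini [4] studied SED in heavy traffic, and Selen, Adan, Kapodistria and van Leeuwaarden [14] computed its stationary distribution for two servers. Krishnan [12] obtained a load-dependent linear rule from one step of policy improvement. The learning guarantees of [10] are relative to SED. Those of Adler and Subramanian [1] for this model are relative to the best policy in a class of weighted queue length rules. By Theorem 3, no rule with a straight decision boundary is optimal once $\lambda\ge\lambda_c$.

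**Large deviations and logarithmic corrections.** Foley and McDonald [3] showed that the most likely overflow path under shortest queue routing changes type with the parameters. Logarithmic safety stocks near an axis appear in the work of Gajrat, Hordijk and Ridder [5] and of Meyn [13]. Here the logarithm corrects an interior ray of the exactly optimal policy.

The exponent $3/2$ has the same origin as in Bramson's correction for Fisher–KPP fronts [2]. The idea of building barriers from the heat equation with a logarithmically shifted absorbing boundary is taken from Hamel, Nolen, Roquejoffre and Ryzhik [7]. Lemmas 5 and 12 use the standard vanishing discount [15] and occupation measure [9] methods.

## 7 Numerical examples

### 7.1 Moderate heterogeneity

Let $\mu_1=1$ and $\mu_2=3$, so that SED has slope 3 and $\lambda_c<2$. Evaluating (3) and (4) gives the following rounded values.

| $\lambda$ | load | $r$ | $\kappa$ |
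|---|---|---|---|
| 2 | 0.50 | 4.82 | 8.85 |
| 3 | 0.75 | 4.41 | 6.44 |
| 3.6 | 0.90 | 3.98 | 5.57 |

In these three cases, SED uses the slow server on an infinite wedge of states where the fast server is the optimal choice.

### 7.2 Strong heterogeneity

Let $\mu_1=1$ and $\mu_2=k\ge4$, so that $r^*=k$. The ratio $r/r^*$ can be arbitrarily large or small.

- If $\lambda=k/2$, then $w(z)>0$ means $(z-1)(k-\lambda/z)<1$, which forces $\ln z<2/k$. So (3) gives $r\ge(k/2)\ln(k/2)$.
- If $\lambda=k$, then $z=1+(2k)^{-1/2}$ has $w(z)\in[1/2,1]$. So (3) gives $r\le\ln(2k)/\ln z=O(\sqrt k\ln k)$.

## 8 Conclusion

The delay-optimal policy for two heterogeneous queues switches within bounded distance of the explicit curve $rx-\kappa\ln(x+1)$. Its slope equalizes the risks that either server runs out of work first despite receiving all arrivals. From a critical arrival rate on, the two risks have different prefactors and the curve bends away from every line.

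SED therefore never coincides with the optimal policy for unequal servers, and learning it does not lead to the optimal delay. The finer behavior of the bounded remainder is open, as is the corresponding geometry for three or more servers.

## Appendix A: Remaining proof details

### A.1 Proof of Lemma 1

Both feasible sets in (2) are closed and convex, contain the origin, and are bounded above in each coordinate. So the maxima are attained, and $J_1,J_2$ are nonnegative, convex and continuous on $(0,\infty)$.

**Existence and uniqueness of $r$.** The function $J_1$ is nonincreasing. A maximizer for $J_2(u)$ has $b\ge0$, with $b>0$ if $J_2(u)>0$. Hence $J_2$ is nondecreasing, and strictly increasing where it is positive. Since $b$ is bounded above, $J_2(0+)=0$.

For small $\delta>0$, the derivative of $\Phi_1$ at the origin in the direction $(r^*+\delta,-1)$ is negative. So is the derivative of $\Phi_2$ in the direction $(-r^*+\delta,1)$. It follows that $J_1(u)>0$ for $u\le r^*$, that $J_2(u)>0$ for $u\ge r^*$, and that $J_2(u)\to\infty$ as $u\to\infty$.

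Thus $J_2-J_1$ has a zero, and at each zero the common value is positive. The monotonicity properties then give uniqueness and the sign of $J_2-J_1$.

**The maximizers.** The directions above also give strictly feasible points, so the Karush–Kuhn–Tucker conditions characterize the maximizers. For $J_1(u)$ they read
$$(1,u)=\tau\nabla\Phi_1(a,b)+\tau'e_2,\qquad \tau,\tau'\ge0,\qquad \tau\Phi_1(a,b)=\tau'b=0.\tag{16}$$
The first coordinate forces $\tau>0$, so $\Phi_1=0$ at every maximizer. Strict convexity of $\Phi_1$ then gives uniqueness. At $u=r$, we have $a_1>0$ because $I>0$ and $b_1\le0$.

If $u(\lambda-\mu_1)\ge\mu_2$, then $(\ln(\lambda/\mu_1),0)$ satisfies (16) with
$$\tau=\frac1{\lambda-\mu_1},\qquad \tau'=u-\frac{\mu_2}{\lambda-\mu_1}.\tag{17}$$
Conversely, suppose $b_1=0$ at $u=r$. Then $\Phi_1=0$ and $a_1>0$ force $e^{a_1}=\lambda/\mu_1>1$. So (17) holds, and $\chi_1\ge0$. This proves part 1.

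If $\chi_1\le0$, then $\tau'=0$, either because $b_1<0$ or by (17). This proves part 3 for $i=1$. The statements for $i=2$ follow by exchanging the coordinates. ∎

### A.2 Proof of Proposition 2

**The sign of $\chi_2$.** Suppose $\chi_2\ge0$. Then $\lambda>\mu_2$, and $r\le(\lambda-\mu_2)/\mu_1<1$ by (1). Lemma 1 gives
$$I=r\ln(\lambda/\mu_2)<\ln(\lambda/\mu_1)\le J_1(r),$$
a contradiction. So $\chi_2<0$ and $a_2<0$.

**Comparison with SED.** Suppose $\chi_1\le0$. By Lemma 1(3) and convexity, $I$ is the maximum of $a+rb$ over the whole set $\{\Phi_1\le0\}$. Put
$$a'=b_2,\qquad b'=a_2/r^*+(1-1/r^*)\,b_2 .$$
Strict convexity gives $\mu_2e^{b'}<\mu_1e^{a_2}+(\mu_2-\mu_1)e^{b_2}$. Hence $\Phi_1(a',b')<\Phi_2(a_2,b_2)=0$, and so $a'+rb'<I$. On the other hand,
$$a'+rb'-I=(b_2-a_2)(1-r/r^*).$$
Therefore $r>r^*$. Combined with $r(\lambda-\mu_1)\le\mu_2$, this shows that
$$\chi_1\le0\quad\Longrightarrow\quad r>r^*\ \text{ and }\ \lambda<2\mu_1.\tag{18}$$

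**The critical rate.** If $\lambda\le\mu_1$, then $\chi_1<0$. For $\lambda\in(\mu_1,\mu_1+\mu_2)$, put $u=\mu_2/(\lambda-\mu_1)>1$ and
$$\Gamma(\lambda)=J_2(u)-\ln(\lambda/\mu_1).$$
By (17), $\Gamma(\lambda)=J_2(u)-J_1(u)$. So $\Gamma$ has the sign of $u-r$, which is the sign of $-\chi_1$.

The function $\Gamma$ is continuous, and $\Gamma(2\mu_1)<0$ by (18). It tends to infinity as $\lambda\downarrow\mu_1$, because the point $(-1,\ln(1+\mu_1/(2\mu_2)))$ is feasible for $J_2$ at every $\lambda$. It remains to show that $\Gamma'<0$ at every zero.

At a zero we have $u=r$. Write $(a,b)=(a_2,b_2)$. Since $a<0$, the value $J_2(u)$ is locally the maximum over $\theta$ of $u\theta+\ln(w(e^\theta)/\mu_1)$. This function is smooth and has negative second derivative in $\theta$. The envelope theorem gives
$$\Gamma'(\lambda)=\frac{1-e^{-b}}{\mu_1e^a}-\frac{rb}{\lambda-\mu_1}-\frac1\lambda .\tag{19}$$

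- Suppose $rb<1$. The equation $\Gamma=0$ gives $\mu_1e^a=\lambda e^{-rb}$. As $b\le rb$, the first term of (19) is at most $(e^{rb}-1)/\lambda<(rb+1)/\lambda$. So $\Gamma'<0$.
- Suppose $rb\ge1$. The equation $\Phi_2=0$ reads $(e^b-1)(\mu_2-\lambda e^{-b})=\mu_1(1-e^a)>0$. By Lemma 1(3),
$$r\mu_1e^a=\mu_2e^b-\lambda e^{-b}>\mu_2(e^b-1)>\mu_2(1-e^{-b}).$$
The first term of (19) is thus less than $r/\mu_2=1/(\lambda-\mu_1)$. Again $\Gamma'<0$.

So $\Gamma$ has exactly one zero $\lambda_c$, which lies below $2\mu_1$. Together with (18), this proves parts 1 and 2.

**The slope formula.** If $\lambda\ge\lambda_c$, then $I=\ln(\lambda/\mu_1)$. For each $z$ allowed in (3), the point $(\ln(w(z)/\mu_1),\ln z)$ is feasible for $J_2(r)$. Hence $r\ln z\le\ln(\lambda/w(z))$, with equality exactly when that point is $(a_2,b_2)$. ∎

### A.3 Proof of Lemma 5

**Monotonicity.** Let $\mathcal V$ be the set of nondecreasing functions $f$ on $\mathcal S$ such that, for all $q$ and $\{i,j\}=\{1,2\}$,
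$$\begin{aligned}
f(q+e_1+e_2)+f(q)&\ge f(q+e_1)+f(q+e_2),&\qquad&\text{(S)}\\
f(q+2e_i)+f(q+e_j)&\ge f(q+e_i)+f(q+e_1+e_2).&&(\mathrm C_i)
\end{aligned}$$
Adding (S) and $(\mathrm C_i)$ shows that $f$ is convex in coordinate $i$. The two conditions $(\mathrm C_i)$ say that $\Delta_f(q):=f(q+e_1)-f(q+e_2)$ is nondecreasing in $x$ and nonincreasing in $y$.

Let $f\in\mathcal V$. The function $q\mapsto f((q-e_1)^+)$ is nondecreasing and inherits the three inequalities when $x\ge1$. At $x=0$, (S) is an equality, $(\mathrm C_1)$ follows from monotonicity, and $(\mathrm C_2)$ follows from convexity in $y$. So this function is in $\mathcal V$. By symmetry, so is $q\mapsto f((q-e_2)^+)$.

The function $\mathcal Af$ is nondecreasing. It satisfies $(\mathrm C_1)$ and $(\mathrm C_2)$ because
$$\Delta_{\mathcal Af}(q)=\Delta_f(q+e_2)^+-\Delta_f(q+e_1)^- .$$
For (S), let $i$ attain the minimum at $q+e_1+e_2$ and let $j$ attain it at $q$. If $i=j$, apply (S) for $f$ at $q+e_i$. If $i\ne j$, convexity gives
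$$f(q+e_j+2e_i)+f(q+e_j)\ge2f(q+e_1+e_2)\ge\mathcal Af(q+e_1)+\mathcal Af(q+e_2).$$
So $\mathcal Af\in\mathcal V$.

For $\beta\in(0,1)$, let $W_\beta$ be the minimal $\beta$-discounted cost of the uniformized chain. It solves
$$W_\beta(q)=|q|+\beta\Bigl(\sum_j\mu_jW_\beta\bigl((q-e_j)^+\bigr)+\lambda\,\mathcal AW_\beta(q)\Bigr)$$
and is the limit of value iteration started from zero. Hence $W_\beta\in\mathcal V$.

**Vanishing discount.** Let $\rho=\lambda/(\mu_1+\mu_2)$, and route each arrival to server $i$ with probability $\mu_i/(\mu_1+\mu_2)$. The resulting chain is irreducible, and the function
$$\frac{x(x+1)}{2\mu_1(1-\rho)}+\frac{y(y+1)}{2\mu_2(1-\rho)}$$
has drift $-|q|+2\rho/(1-\rho)$. So the expected cost of reaching a suitable finite set from $q$ is at most $C(1+|q|^2)$. The chain is positive recurrent with finite stationary mean, so the expected cost of reaching the origin from that set is finite.

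Using this rule until the origin is reached, and an optimal rule afterwards, gives
$$0\le W_\beta(q)-W_\beta(0)\le C(1+|q|^2)\qquad\text{uniformly in }\beta .$$
Also $(1-\beta)W_\beta(0)=\beta\lambda(\mathcal AW_\beta(0)-W_\beta(0))$ is bounded. Along a sequence $\beta\uparrow1$, we thus have $(1-\beta)W_\beta(0)\to\bar g$ and $W_\beta-W_\beta(0)\to h$ pointwise. The limit solves (5) and lies in $\mathcal V$, which gives part 3.

**Growth bounds.** With $n=|q|+1$, convexity gives
$$h(q+e_i)-h(q)\le h(q+ne_i)/n\le C(1+|q|).$$
This is part 1.

Put $A(x)=h(x+1,0)-h(x,0)$ and $A(-1)=0$. By (S) and convexity, $\mathcal Ah(x+1,0)-\mathcal Ah(x,0)\ge A(x)$. Subtracting (5) at $(x,0)$ from (5) at $(x+1,0)$ therefore gives
$$A(x)\ge1+\mu_1A(x-1)+(\mu_2+\lambda)A(x).$$
So $A(x)-A(x-1)\ge1/\mu_1\ge1$. The other axis is symmetric, which proves part 2. ∎

### A.4 Proof of Lemma 9

Put $v=-\mathbb EX$, $\sigma^2=\mathbb EZ^2$ and $\gamma=\nu+1/2$, and let
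$$z=\eta\sqrt{v/(\sigma^2t)},\qquad \mathcal H=-v\,\partial_t+\tfrac12\sigma^2\partial_\eta^2 .$$
For smooth $f$ and real $\alpha$,
$$\mathcal H\bigl(t^\alpha f(z)\bigr)=\tfrac v2\,t^{\alpha-1}\bigl(f''+zf'-2\alpha f\bigr).\tag{20}$$
On $z\ge-1/2$, define a profile $\varphi$ and a weight $\omega$ by
$$\begin{aligned}
\varphi&=ze^{-z^2/2},&\omega&=(1+z)^{-3}&&\text{if }\gamma=-1,\\
\varphi&=z,&\omega&=1+z&&\text{if }\gamma=1/2.
\end{aligned}$$
In both cases $\mathcal H(t^\gamma\varphi)=0$.

**A strict corrector.** Let $\mathcal Mf=f''+zf'+(\tfrac12-2\gamma)f$, so that $\mathcal M\varphi=\varphi/2$. The function $\psi_0=z(1+z)^{-4}$ satisfies
$$\mathcal M\psi_0(0)=-8,\qquad \lim_{z\to\infty}z^3\mathcal M\psi_0(z)=-\tfrac52-2\gamma<0 .$$
Since $\varphi>0$ on $(0,\infty)$, we can choose $K$ so large that $\psi=\psi_0-K\varphi$ satisfies $\mathcal M\psi\le-c\,\omega$ on $[0,\infty)$. By continuity, after decreasing $c$, there is $z_0\in(0,1/4)$ with
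$$\mathcal M\psi\le-c\,\omega\qquad\text{on }[-z_0,\infty).\tag{21}$$
Define $\overline F$ with the upper signs and $\underline F$ with the lower signs in
$$t^\gamma\varphi\pm t^{\gamma-1/4}\psi=t^\gamma\Bigl[(1\mp Kt^{-1/4})\,\varphi(z)\pm t^{-1/4}z(1+z)^{-4}\Bigr].\tag{22}$$

**Proof of (a).** For $f\in\{\varphi,\psi\}$ and $0\le j\le n\le3$, we have $|z^jf^{(n)}(z)|\le C\omega(z)$ on $z\ge-1/2$. Hence each $F\in\{\overline F,\underline F\}$ satisfies
$$|\partial_t^m\partial_\eta^nF|\le Ct^{\gamma-m-n/2}\,\omega(z)\qquad\text{for }m+n\le3,\ t\ge1 .$$

Let $\eta\ge-L$ and let $t$ be large, so that $z\ge-z_0$. One step changes $(t,\eta)$ by the bounded vector $(X,\zeta)$, where $\zeta=Z+O(1/t)$. Along this step $z$ changes by $O((1+z)t^{-1/2})$, so $\omega$ changes by at most a bounded factor.

Expand $F$ to second order, with a third-order remainder. Since $\mathbb EX=-v$, $\mathbb E\zeta=O(1/t)$ and $\mathbb E\zeta^2=\sigma^2+O(1/t)$, we obtain
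$$\mathcal PF-F=\mathcal HF+O\bigl(t^{\gamma-3/2}\omega(z)\bigr),$$
uniformly in $\eta\ge-L$. By (20) and (21),
$$\mathcal H\overline F\le-ct^{\gamma-5/4}\omega(z),\qquad \mathcal H\underline F\ge ct^{\gamma-5/4}\omega(z).$$
These terms dominate the error for large $t$, which proves (a).

**Proof of (b) and (c).** Both functions vanish at $z=0$. As $t\to\infty$, the bracket in (22) equals $z(1+o(1))$, uniformly for $|\eta|\le L$. When $\nu=0$, this also holds uniformly for $\eta\ge0$. Since $t^\gamma z$ is a positive constant times $t^\nu\eta$, parts (b) and (c) follow.

**Proof of (d).** Let $\gamma=-1$, and let $t$ be so large that $Kt^{-1/4}\le1$ and $\sigma^2t\ge v$. For $\eta\ge1$ we have $ct^{-1/2}\le z\le\eta$, so
$$\overline F\ge t^{-5/4}z(1+z)^{-4}\ge ct^{-2}(1+\eta)^{-4}.$$
For $\eta\ge0$,
$$\underline F\le t^{-1}z\bigl(2e^{-z^2/2}-t^{-1/4}(1+z)^{-4}\bigr)\le C .$$
If $\eta>t^{3/4}$, then $z\ge ct^{1/4}$, so $z$ is large and $t^{-1/4}\ge c/z$. The last bracket is then negative. ∎

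### A.5 Proof of Lemma 12

When the decision is $i$, the generator of $Q$ is
$$\mathcal L_if(q)=\sum_j\mu_j\bigl(f((q-e_j)^+)-f(q)\bigr)+\lambda\bigl(f(q+e_i)-f(q)\bigr).$$
With $\delta(q,i)=h(q+e_i)-\mathcal Ah(q)\ge0$, equation (5) becomes
$$\mathcal L_ih(q)=\bar g-|q|+\lambda\,\delta(q,i).\tag{23}$$
Dynkin's formula applies to $h$, because $h$ grows polynomially and $|Q(s)|$ is bounded by the number of arrivals. For a policy that uses only greedy pairs, it gives
$$0\le\mathbb Eh(Q(T))=T\bigl(\bar g-\mathrm{cost}(T)\bigr).$$
So such a policy has cost at most $\bar g$.

**The limit distribution.** Take any policy with $m:=\liminf_T\mathrm{cost}(T)\le\bar g$. Along a sequence that attains $m$, the distributions $\pi_T$ have bounded mean and are therefore tight. A subsequence converges to a probability distribution $\pi$, and $\sum\pi(q,i)|q|\le m$ by Fatou's lemma.

For bounded $f$, Dynkin's formula gives $\sum\pi_T(q,i)\mathcal L_if(q)=O(1/T)$. Hence
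$$\sum_{q,i}\pi(q,i)\,\mathcal L_if(q)=0.\tag{24}$$
Apply this to $f=\min(h,N)$ and let $N\to\infty$. The increments of $f$ are at most $C(1+|q|)$ in absolute value, so dominated convergence extends (24) to $f=h$. By (23),
$$\bar g\ge m\ge\sum\pi(q,i)|q|=\bar g+\lambda\sum\pi(q,i)\,\delta(q,i).$$
Thus $m=\bar g$, and $\pi$ is supported on greedy pairs. In particular no policy improves on $\bar g$. So $g=\bar g$, and greedy stationary policies are optimal.

**Full support.** Applying (24) to indicator functions shows that the set of states charged by $\pi$ is closed under departures. It also shows that with each state $q$, this set contains $q+e_i$ for some greedy pair $(q,i)$. The set therefore contains an infinite path of greedy arrivals.

Both coordinates tend to infinity along this path. Indeed, if one coordinate were eventually constant, (15) would eventually force an arrival to that queue. Every state can thus be reached from the path by departures, so every state has positive mass. ∎
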